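# A conditional computational gap for ill-conditioned sparse covariance and precision matrices

Claude

*Autonomous unpublished manuscript*

This note shows that, under either of two cryptographic assumptions, no polynomial-time estimator reaches the statistical rate for sparse Gaussian models that may be ill conditioned. The result covers sparse covariance matrices and sparse precision matrices. It holds for graphs of maximum degree three, and for estimators whose output is dense. The assumptions are quantitative: learning parity with noise (LPN) in dimension $\ell$ takes time $\exp(\Omega(\ell^b))$ for some $b>1/2$, or continuous learning with errors (CLWE) takes exponential time.

The starting point is the program
$$\min L(x)\quad\text{subject to}\quad \|x\|_0\le k. \tag{1}$$
Nguyen, Chin and Tran [1] extended CoSaMP [2] to (1) for losses with restricted strong convexity and smoothness. They named two applications, sparse covariance estimation and graphical model selection. For the Gaussian likelihood their conditions restrict the conditioning of the unknown matrix. We ask whether another loss or another algorithm could remove this restriction.

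Let $M$ be an unknown $p\times p$ positive definite matrix with at most $k$ nonzero entries. We observe $n$ independent samples from $N(0,M)$ in the *covariance model*, or from $N(0,M^{-1})$ in the *graphical model*. The *degree* of $M$ is the largest number of nonzero off-diagonal entries in a row. The error of an estimate is
$$d(\widehat M,M)=\|M^{-1/2}(\widehat M-M)M^{-1/2}\|_F .$$
It is unchanged when both matrices undergo the same congruence $M\mapsto T^\top MT$. For positive definite $\widehat M$, the quantity $\min\{1,d\}$ is within constant factors of the total variation distance between the two Gaussians [3].

If the spectrum of $M$ is bounded above and below, thresholding [4] and penalized likelihood [5] achieve error $O(\sqrt{k\log p/n})$ in polynomial time. An exact solution of (1) achieves it with no such bound. This benchmark is standard (compare [6]), and we prove it at the end for completeness.

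**Proposition 1.** *In either model, if $n\ge C_0k\log p$ for a suitable absolute constant $C_0$, there is a loss $L$ for which the solution of (1) satisfies $d(\widehat M,M)=O(\sqrt{k\log p/n})$ with probability $1-o(1)$.*

The hardness assumptions can be put in a common form.

**Definition 1 (Sources).** Fix $\rho\in(0,1)$. A source in dimension $\ell$ draws a secret $\omega=(w,\varphi)$ once. It then emits independent pairs $(a,s)$ with $s\in\{\pm1\}$ and
$$\mathbb E[s\mid a]=m_\omega(a):=\rho\cos(\langle w,a\rangle+\varphi).$$

- In the *parity source*, $a$ is uniform on $\{\pm1\}^\ell$. The $w_i$ are independent and equal $0,\pi/2,-\pi/2$ with probabilities $1/2,1/4,1/4$, and $\varphi=-\sum_i w_i$.
- In the *Gaussian source*, $a\sim N(0,I_\ell)$, the vector $w$ is uniform on the sphere of radius $\sqrt{8\pi\ell}$, and $\varphi$ is independent and uniform on $[0,2\pi)$.

**Definition 2 (Hardness).** A source is *$b$-hard* if there is $c_0\in(0,1]$ such that, for all large $\ell$, no randomized circuit of size $\exp(c_0\ell^b)$ distinguishes its pairs from pairs with independent uniform labels with advantage above $\exp(-c_0\ell^b)$.

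For the parity source $m_\omega(a)=\rho\prod_{i:w_i\ne0}a_i$, so this is LPN with constant noise. The algorithm of [7] takes time $2^{O(\ell/\log\ell)}$, which is consistent with $b$-hardness for every $b<1$. Hardness just beyond $2^{\sqrt\ell}$ is assumed in [8].

A CLWE sample [9] with $\gamma=2\sqrt\ell$ and constant noise width reveals the phase $\langle w,a\rangle$ plus Gaussian noise, modulo $2\pi$. Add $\varphi$ and draw a sign whose mean is the cosine of the result. This produces the Gaussian source, and it turns uniform phases into uniform labels (see also [10]). Exponential hardness of CLWE therefore makes this source $1$-hard. Evidence for that assumption is the quantum reduction from worst-case lattice problems in [9], although it is stated there for polynomial time.

An *estimator* is a randomized circuit that reads the samples to finite precision and outputs any matrix. We describe reductions with real numbers. As usual, they are run with polynomially many bits, at a negligible cost in probability.

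**Theorem 1.** *Assume that one of the two sources is $b$-hard, where $1/2<b\le1$. Fix $C\ge3$ and put*
$$g=\begin{cases}\lceil p^{c}\rceil&\text{if }b=1,\text{ for a sufficiently small }c=c(C,c_0)>0,\\ \lceil\exp((\log p)^{c})\rceil&\text{if }b<1,\text{ for any fixed }0<c<2-1/b.\end{cases}$$
*There is an absolute constant $c_1>0$ such that the following holds in either model, for all large $p$, every $n$ with $p\le n\le p^C$, and every estimator of size $p^C$.*

*(a) For some $M$ with at most $p^2/g$ nonzero entries, with probability at least $1/2$,*
$$d(\widehat M,M)\ge c_1\sqrt{p^2/n}.$$

*(b) For some $M$ of degree at most three, with probability at least $1/2$,*
$$d(\widehat M,M)\ge c_1\sqrt{pg/n}.$$

*In both cases $M$ has condition number $p^{O(C)}$.*

Part (b), with $n=pg$, and Proposition 1 give the following separation.

**Corollary 1.** *In either model, $O(p\log p)$ samples suffice to estimate every matrix of degree at most three to error below $c_1$ with probability $2/3$. Under the assumption of Theorem 1, no polynomial-time estimator does so with $p(\log p)^{O(1)}$ samples. If $b=1$, none does so with $p^{1+o(1)}$ samples.*

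**Remark.**

1) Part (a) is tight. The sample covariance, or its inverse, has error $O(\sqrt{p^2/n})$ once $n$ is a large multiple of $p$. When $b=1$, an estimator of size $p^C$ thus gains at most a constant factor from knowing that only a $p^{-c}$ fraction of the entries is nonzero. Program (1) gains a power of $p$. We do not know whether (b) is tight: the exponent $c$ shrinks as $C$ grows, and the range between $p^{1+c}$ and $p^2$ samples remains open.

2) A bounded-degree graphical model with a minimum normalized edge strength can be selected in polynomial time at any condition number [11]. Our matrices depend on $n$ and have edges too weak for that result to apply. Together, these edges still have a large effect on the distribution.

3) The closest lower bounds concern regression. Those of [12, 13, 14] require a sparse output. Those of [15, 16] allow dense outputs and rest on sparse PCA with a negative spike, and [16] also gives evidence of a gap for graphical models of growing degree. A gap for detecting sparse matrices in spectral norm appears in [17]. We know of no earlier gap for Gaussian density estimation at bounded degree.

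4) Writing a matrix as low rank plus sparse by polynomial approximation is the method of Alman and Williams [18]. Polynomial features were combined with CLWE-type problems in [19, 20]. Over finite fields, LPN gives pseudorandom matrices that are low rank plus sparse [21, 22]. The new step here is Algorithm 1, which produces such matrices over the reals by repeatedly replacing the noise with pseudorandom noise.

The proof uses two lemmas, which we establish after deducing the theorem. Let $h=g^4$, and let $\nu$ be the law of
$$\frac1{\sqrt2}\Big(\frac1{\sqrt h}\sum_{j=1}^h s_j+G\Big), \tag{2}$$
where the $s_j$ are uniform signs, $G\sim N(0,1)$, and all are independent. Let $U$ be an $N\times N$ matrix with independent entries of law $\nu$. Since $\nu$ is $1$-subgaussian, there is an absolute constant $C_1\ge1$ such that the operator norm satisfies $\|U\|\le C_1\sqrt N/2$ with probability $1-o(1)$.

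**Lemma 1.** *Assume a source is $b$-hard. For every $C'$ there is $A\ge1$ with the following property. Let $N=B^2$ be a large perfect square, put $D=\lceil1100\sqrt{\ell\log g}\,\rceil$, and suppose that*
$$c_0\ell^b\ge A\log N,\qquad \log^2N\le g\le N^{1/8},\qquad D\le\ell,\qquad (100\ell/D)^D\le N^{1/4}. \tag{3}$$
*Then there are random matrices $X\in\mathbb R^{N\times N}$ and $\Phi$, where $\Phi$ is block diagonal with $B$ blocks of size $B\times r$ and $r\le N^{1/4}$, such that:*

*(i) No circuit of size $N^{C'}$ distinguishes $(\Phi,X)$ from $(\Phi,U)$, with $U$ independent of $\Phi$, with advantage above $1/N$.*

*(ii) With probability $1-o(1)$, we have $\|X\|\le C_1\sqrt N$ and*
$$\|X-\Phi V-E\|_F\le1/N$$
*for some $V$ and $E$. Here every row and column of $E$ has at most $N/g$ nonzero entries, and all entries of $\Phi,V,E$ are at most $N$ in absolute value.*

For $n\ge N$, put $\theta=1/(10C_1\sqrt n)$ and
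$$M_X=\begin{pmatrix}I_N&\theta X\\ \theta X^\top&I_N\end{pmatrix}\oplus I_{p-2N}.$$
If $\|X\|\le C_1\sqrt N$, the spectrum of $M_X$ lies in $[0.9,1.1]$.

**Lemma 2.** *In the setting of Lemma 1, suppose that (a) $3N\le p$ or (b) $3N^2/g\le p$. From $\Phi$ and the parameters alone, one can compute in polynomial time an invertible $p\times p$ matrix $T$ with the following property. Whenever the event in (ii) holds, there is a positive definite $M$ of condition number $(pn)^{O(1)}$ with*
$$\|T^\top MT-M_X\|_F\le(nN)^{-1/2}. \tag{4}$$
*It has at most $p^2/g$ nonzero entries in case (a), and degree at most three in case (b).*

**Proof of Theorem 1.** Let $N$ be the largest perfect square allowed by the relevant case of Lemma 2. For large $p$ we have $\sqrt p\le N\le p$. Moreover, $N\ge p/4$ in case (a) and $N^2\ge pg/4$ in case (b). Put $c_1=1/(400C_1)$. If the theorem fails, some estimator achieves
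$$d(\widehat M,M)\le\theta N/10 \tag{5}$$
with probability at least $1/2$, for every $M$ that Lemma 2 can produce.

We use this estimator to test a pair $(\Phi,X)$. Reject if $\|X\|>C_1\sqrt N$. Otherwise, proceed according to the model.

- In the covariance model, draw $\zeta_1,\dots,\zeta_n$ from $N(0,M_X)$ and give the estimator the vectors $T^{-\top}\zeta_i$.
- In the graphical model, draw them from $N(0,M_X^{-1})$ and give it the vectors $T\zeta_i$.

Let $\theta\widehat X$ be the block of $T^\top\widehat MT$ in the position of $\theta X$. Accept if $\|\widehat X-X\|_F\le N/4$. This test has size at most $N^{C'}$, where $C'$ depends only on $C$.

Take $A$ from Lemma 1 and set $\ell=\lceil(A\log p/c_0)^{1/b}\rceil$. If $b<1$, then $D=O((\log p)^{(1/b+c)/2})$, and this exponent is less than one. Hence $D\log(100\ell/D)=o(\log p)$. If $b=1$, then $D\log(100\ell/D)=O(\sqrt c\log(1/c))\log p$, with an implied constant depending only on $A/c_0$. So (3) holds in both cases, with $c$ small in the second.

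Suppose first that $(\Phi,X)$ comes from Lemma 1 and that the event in (ii) holds. Both $M_X$ and $T^\top MT$ have spectrum in $[1/2,2]$. By (4), the Kullback–Leibler divergence between the estimator's input and $n$ true samples for $M$ is $O(n\cdot(nN)^{-1})=o(1)$. Thus (5) holds with probability at least $1/2-o(1)$. When it does, congruence invariance gives
$$\|\widehat X-X\|_F\le\theta^{-1}\big(2d(\widehat M,M)+(nN)^{-1/2}\big)\le N/5+o(1).$$
The test therefore accepts with probability at least $1/2-o(1)$.

Now suppose that $X=U$. Let $P$ be the law of the experiment, where we draw the $\zeta_i$ from $N(0,I)$ if the norm check fails. Let $P_0$ be its law when they are always drawn from $N(0,I)$. If the norm check passes, then in either model one sample contributes divergence at most
$$\|M_X-I\|_F^2=2\theta^2\|X\|_F^2\le2\theta^2C_1^2N^2.$$
Hence $\mathrm{KL}(P\|P_0)\le N^2/50$.

Under $P_0$, the matrices $\widehat X$ and $X$ are independent. The Gaussian term in (2) gives $\mathbb E\,e^{-3(X_{ij}-t)^2}\le1/2$ for every real $t$. Consequently,
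$$P_0(\text{accept})\le e^{3N^2/16}\,2^{-N^2}\le e^{-N^2/2}.$$
By the data processing inequality,
$$P(\text{accept})\le\frac{\mathrm{KL}(P\|P_0)+\log2}{N^2/2}\le\frac1{25}+o(1).$$
The test has constant advantage, which contradicts Lemma 1(i). ∎

**Proof of Lemma 1.** Both sources satisfy $\|w\|_2\le6\sqrt\ell$. For every point $a$ that the source can emit, $\mathbb E_\omega m_\omega(a)^2=v$, where $v=\rho^2$ for the parity source and $v=\rho^2/2$ for the Gaussian source. Call such a point *regular* if $\|a\|_2\le6\sqrt\ell$. For regular $a$, Hoeffding's inequality or concentration on the sphere gives
$$\mathbb P_\omega(|\langle w,a\rangle|>t)\le2\exp\big(-t^2/(2\cdot36^2\ell)\big). \tag{6}$$
A random point fails to be regular with probability at most $e^{-8\ell}\le N^{-8}$.

Let $P_\omega(a)$ be the Taylor polynomial of $m_\omega(a)$ of degree $D$ at $a=0$. For a tuple $\Omega=(\omega_1,\dots,\omega_h)$ of independent secrets, put
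$$Q_\Omega(a)=\frac1{\sqrt{2h}}\sum_{j=1}^hP_{\omega_j}(a),\qquad \sigma=\sqrt{1-v/2}<1.$$
Given $\Omega$ and $a$, define two densities.

- The density $f$ is that of (2) when the independent signs $s_j$ have means $m_{\omega_j}(a)$.
- The density $\tilde f$ is that of $Q_\Omega(a)+\sigma\xi$, where $\xi\sim\nu$.

We claim that, for every regular $a$,
$$\mathbb E_\Omega\,\mathrm{TV}(f,\tilde f)=O(h^{-1/2}). \tag{7}$$

For any measurable set $F$, the function $x\mapsto\mathbb P(x+G\in F)$ has third derivative bounded by an absolute constant. Replace the terms $s_j/\sqrt h$ in (2), one at a time, by Gaussians with the same mean and variance. Each replacement costs $O(h^{-3/2})$ in total variation. So $f$ is within $O(h^{-1/2})$ of $N(\mu,1-\hat v/2)$, where
$$\mu=\frac1{\sqrt{2h}}\sum_jm_{\omega_j}(a),\qquad \hat v=\frac1h\sum_jm_{\omega_j}(a)^2.$$
In the same way, $\tilde f$ is within $O(h^{-1/2})$ of $N(Q_\Omega(a),1-v/2)$. Both variances lie in $[1/2,1]$, so these two Gaussians are at distance
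$$O\big(\min\{1,|\mu-Q_\Omega(a)|\}+|\hat v-v|\big).$$

Independence of the secrets gives $\mathbb E|\hat v-v|\le h^{-1/2}$. Take $t=144\sqrt{\ell\log g}$ in (6). With probability at least $1-2/h$, all $h$ inner products are at most $t$ in absolute value. Since $D\ge e^2t$ and $D\ge\log h$, each Taylor remainder is then at most $(et/(D+1))^{D+1}\le1/h$. It follows that $|\mu-Q_\Omega(a)|\le h^{-1/2}$, and (7) is proved.

Divide each column of an $N\times N$ matrix into $B$ consecutive *segments* of length $B$. Let $J=O(\log N)$ be the least integer with $\sigma^J\le N^{-3}$.

> 1. Draw independent points $a_1,\dots,a_B$ as in the source, and set $X^0=U$.
> 2. For each round $l=1,\dots,J$ and each segment, draw a fresh tuple $\Omega$. For $i=1,\dots,B$, carry out steps 3–5.
> 3. Let $\xi$ be entry $i$ of this segment of $X^{l-1}$, and put $x=Q_\Omega(a_i)+\sigma\xi$.
> 4. Form $f,\tilde f$ for $(\Omega,a_i)$, and put $f_0=(1-1/h)\min(f,\tilde f)$.
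> 5. With probability $f_0(x)/\tilde f(x)$, write $x$ in this entry of $X^l$. Otherwise *repair* the entry by writing a fresh draw from the density proportional to $f-f_0$.
> 6. Output $X=X^J$.
>
> **Algorithm 1:** Generation of the pseudorandom matrix

If $\xi\sim\nu$, the entry written in step 5 has density exactly $f$. It is repaired with probability at most $\mathrm{TV}(f,\tilde f)+1/h$.

Both $f$ and $\tilde f$ are explicit mixtures of $h+1$ Gaussians. A repair can be made by rejection sampling from $f$, with acceptance probability at least $1/h$. Stopping after $hN$ trials causes an exponentially small error. Since (3) implies $h,\ell\le N$, a round takes time $N^{O(1)}$.

We next prove pseudorandomness. Write $\mathbf a=(a_1,\dots,a_B)$. Each segment of $X^1$ is distributed as (2), applied entrywise to $h$ label vectors that the source generates on $\mathbf a$ under independent secrets. There are $hBN\le N^2$ such label vectors in all. Replacing them one at a time by uniform signs changes $(\mathbf a,X^1)$ into $(\mathbf a,U)$. Each replacement is an instance of Definition 2, because a distinguisher can generate all the other label vectors itself.

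Applying $l-1$ further rounds to $X^1$ and to $U$ produces the laws of $X^l$ and $X^{l-1}$. Sum over $l$ and take $A$ large in terms of $C'$. We obtain, for every $l\le J$,
$$\text{no circuit of size }N^{C'}\text{ distinguishes }(\mathbf a,X^l)\text{ from }(\mathbf a,U)\text{ with advantage above }1/N. \tag{8}$$
We may assume that $C'$ is large enough to cover the tests used below. Testing the operator norm then shows that $\|X\|\le C_1\sqrt N$ with probability $1-o(1)$.

Call a round *bad* if it repairs more than $N/(gJ)$ entries in some row or column. Consider first a round whose input is $U$, and condition on regular points $\mathbf a$. The segments are independent. By (7), each entry is repaired with probability $O(g^{-2})\le1/(2gJ)$. Every column consists of $B$ segments, and every row meets $N$ different segments. By Hoeffding's inequality, the round is bad with probability at most
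$$2N\exp\big(-B/(2g^2J^2)\big)+BN^{-8}\le1/N,$$
where the second term accounts for irregular points.

Running one round and checking whether it is bad is an efficient test of its input. By (8), each actual round is therefore bad with probability $O(1/N)$. With probability $1-o(1)$, no round is bad, and at most $N/g$ entries of any row or column are ever repaired.

It remains to define $\Phi$, $V$ and $E$. Let $\psi(a)=(a^\alpha/\sqrt{\alpha!})_{|\alpha|\le D}$, where $\alpha$ ranges over multi-indices. By (3), this vector has $r=\binom{\ell+D}{D}\le N^{1/4}$ coordinates. If $\|a\|_2\le6\sqrt\ell$, then
$$\|\psi(a)\|_2^2=\sum_{j\le D}\frac{\|a\|_2^{2j}}{j!}\le\Big(\frac{36e\ell}D\Big)^D\le N^{1/4}.$$
Let every diagonal block of $\Phi$ have rows $\psi(a_1),\dots,\psi(a_B)$. Then (8) implies (i).

In the basis $\psi$, the polynomial $P_\omega$ has coefficients $\rho\cos^{(|\alpha|)}(\varphi)\,w^\alpha/\sqrt{\alpha!}$. Their Euclidean norm is at most $\|\psi(w)\|_2\le N^{1/8}$. For a segment with tuples $\Omega^1,\dots,\Omega^J$, fill the corresponding $r$ entries of $V$ with the coefficients of $\sum_l\sigma^{J-l}Q_{\Omega^l}$. These have norm at most $J\sqrt h\,N^{1/8}\le\sqrt N$.

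At an entry that is never repaired, step 3 gives
$$X_{ij}=(\Phi V)_{ij}+\sigma^JU_{ij}.$$
Put $E_{ij}=0$ there, and $E_{ij}=X_{ij}-(\Phi V)_{ij}$ at all other entries. With probability $1-o(1)$, we then have $\|X-\Phi V-E\|_F\le N^{-3}\|U\|_F\le1/N$ and $|E_{ij}|\le C_1\sqrt N+N^{5/8}\le N$. This proves (ii). ∎

**Proof of Lemma 2.** Put $K=N^3$. For $x,y\in\mathbb R^N$ and $z\in\mathbb R^{Br}$, consider the quadratic form
$$q=\|x\|_2^2+\|y\|_2^2+K^2\|z-\Phi^\top x\|_2^2+2\theta\,(x^\top E+z^\top V)\,y.$$
The invertible substitution $z=\Phi^\top x+u/K$ does not depend on $X$, $V$ or $E$. It gives
$$q=\|x\|_2^2+\|y\|_2^2+\|u\|_2^2+2\theta\,x^\top(\Phi V+E)\,y+\frac{2\theta}K\,u^\top Vy.$$
After padding with an identity block, the matrix of this form differs from $M_X$ in Frobenius norm by at most
$$\sqrt2\,\theta\big(N^{-1}+\|V\|_F/K\big)\le\tfrac12(nN)^{-1/2}. \tag{9}$$

We count nonzero entries in the original variables. The matrix $\Phi\Phi^\top$ is block diagonal with blocks of size $B$. A row indexed by $x$ therefore has at most $B+r+N/g$ nonzero entries. A row indexed by $y$ has at most $1+Br+N/g$, and a row indexed by $z$ has at most $1+B+N$. Let $d_i$ be the integer part of this bound for variable $i$. The $d_i$ depend only on the parameters, and
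$$\sum_id_i\le2N^2/g+O(N^{7/4})\le3N^2/g.$$

In case (a), let $M$ be the matrix of $q$ in the variables $(x,y,z)$, and let $T$ be the substitution above. Pad both with identity blocks. Then (4) follows from (9), and $M$ has at most $3N^2/g+p\le p^2/g$ nonzero entries.

In case (b), write $q=\sum_{i,j}R_{ij}\xi_i\xi_j$ with $\xi=(x,y,z)$ and $R$ symmetric. Replace each $\xi_i$ by copies $\xi_{i,1},\dots,\xi_{i,d_i}$. Assign a different copy $\pi(i,j)$ to each $j\ne i$ with $R_{ij}\ne0$, and define
$$q'=K_1^2\sum_i\sum_{t=2}^{d_i}(\xi_{i,t}-\xi_{i,t-1})^2+\sum_iR_{ii}\,\xi_{i,1}^2+2\sum_{i<j,\ R_{ij}\ne0}R_{ij}\,\xi_{i,\pi(i,j)}\,\xi_{j,\pi(j,i)}.$$
There are at most $p$ variables. Each has at most two neighbors among the copies of the same variable, and at most one other neighbor. The matrix $M$ of $q'$, padded with an identity block, thus has degree at most three.

Substitute $\xi_{i,t}=\xi_i+K_1^{-1}\sum_{2\le t'\le t}u'_{i,t'}$. This substitution depends on neither $R$ nor $\pi$. It turns $q'$ into $q(\xi)+\|u'\|_2^2$ plus a remainder whose coefficients are at most $p^{O(1)}/K_1$, since $|R_{ij}|\le N^{O(1)}$. Let $T$ be its composition with the first substitution, again padded. In the final variables the remainder has Frobenius norm at most $p^{C_2}/K_1$, for an absolute constant $C_2$. Taking $K_1=2p^{C_2}\sqrt{nN}$ and adding (9) proves (4).

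In both cases, (4) places the spectrum of $T^\top MT$ in $[1/2,2]$. The explicit substitutions show that $\|T\|$ and $\|T^{-1}\|$ are $(pn)^{O(1)}$. Hence $M$ is positive definite with the stated condition number. ∎

**Proof of Proposition 1.** Let $W$ be the sample covariance of at least $n/3$ standard Gaussian vectors. Fix a union of at most $p^{4k}$ subspaces of symmetric matrices, each of dimension at most $2k$. Apply Bernstein's inequality on a $1/2$-net of the unit sphere of each subspace. With probability $1-o(1)$, every $Z$ in the union satisfies
$$|\langle W-I,Z\rangle|\le\eta\|Z\|_F,\qquad \eta=O(\sqrt{k\log p/n}). \tag{10}$$
Take $C_0$ large enough that $\eta<1/4$. For every $k$-sparse symmetric $\widehat M$, the matrix $H=M^{-1/2}(\widehat M-M)M^{-1/2}$ lies in one fixed union of this kind.

In the graphical model, let $S$ be the sample covariance, and use $L(M')=\operatorname{tr}(SM')-\log\det M'$ on positive definite matrices. Put $W=M^{1/2}SM^{1/2}$. Since $x-\log(1+x)\ge\frac14\min\{x^2,|x|\}$ for $x>-1$, the inequality $L(\widehat M)\le L(M)$ gives
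$$\tfrac14\min\{\|H\|_F^2,\|H\|_F\}\le\operatorname{tr}H-\log\det(I+H)\le\eta\|H\|_F.$$
Thus $\|H\|_F\le4\eta$.

In the covariance model, let $S_1,S_2$ be the sample covariances of the two halves of the data. Use $L(M')=\|S_1^{-1/2}(M'-S_2)S_1^{-1/2}\|_F^2$ on symmetric matrices. Since $k\ge p$, the matrix $R=M^{1/2}S_1^{-1}M^{1/2}$ has spectrum in $[1/2,2]$ with probability $1-o(1)$. Condition on $S_1$, and apply (10) with $W=M^{-1/2}S_2M^{-1/2}$ and $Z=RHR$. The inequality $L(\widehat M)\le L(M)$ gives
$$\tfrac14\|H\|_F^2\le\operatorname{tr}(RHRH)\le2\langle W-I,RHR\rangle\le8\eta\|H\|_F.$$
Thus $\|H\|_F\le32\eta$. ∎

## References

[1] N. H. Nguyen, S. Chin and T. D. Tran. Generalized compressive sensing matching pursuit algorithm. Note.

[2] D. Needell and J. A. Tropp. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.*, 2009.

[3] L. Devroye, A. Mehrabian and T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

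[4] P. J. Bickel and E. Levina. Covariance regularization by thresholding. *Ann. Statist.*, 2008.

[5] A. J. Rothman, P. J. Bickel, E. Levina and J. Zhu. Sparse permutation invariant covariance estimation. *Electron. J. Stat.*, 2008.

[6] L. Devroye, A. Mehrabian and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.*, 2020.

[7] A. Blum, A. Kalai and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 2003.

[8] Y. Yu and J. Zhang. Cryptography with auxiliary input and trapdoor from constant-noise LPN. *CRYPTO*, 2016.

[9] J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. *STOC*, 2021.

[10] M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

[11] S. Misra, M. Vuffray and A. Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. *COLT*, 2020.

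[12] Y. Zhang, M. J. Wainwright and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.

[13] A. Gupte, N. Vafa and V. Vaikuntanathan. Sparse linear regression and lattice problems. *TCC*, 2024.

[14] H. Lin, V. Mirrokni and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.

[15] R.-D. Buhai, J. Ding and S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. *COLT*, 2024.

[16] J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*, 2024.

[17] T. T. Cai and Y. Wu. Statistical and computational limits for sparse matrix detection. *Ann. Statist.*, 2020.

[18] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.

[19] I. Diakonikolas, D. M. Kane, P. Manurangsi and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022.

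[20] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.

[21] V. Vaikuntanathan and O. Zamir. Improving algorithmic efficiency using cryptography. Preprint, 2025.

[22] M. Braverman and S. Newman. Practical secure delegated linear algebra with trapdoored matrices. Preprint, 2025.
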